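# Learning Matroid Ports over a Fixed Prime Field with Membership and Equivalence Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

The port function of a matroid with distinguished element $e$ tells which sets span $e$. Coullard and Hellerstein learned the port functions of binary matroids in polynomial time, and asked about other fields. We prove that, for every fixed prime $p$, the port functions of $n$-element GF[$p$]-representable matroids can be learned exactly in deterministic polynomial time, using membership queries and $O(n)$ equivalence queries. The hypotheses are boolean circuits. The main step needs no equivalence queries. Given an independence oracle for a 4-connected matroid known to be GF[$p$]-representable, it produces a list of matrices, of length bounded in terms of $p$, that contains every representation up to equivalence. We also answer the question of Coullard and Hellerstein for GF[4], by constructing a representation of any quaternary matroid from an independence oracle in polynomial time. We show that their question for GF[5] is equivalent to whether one can test in polynomial time that two GF[5] matrices represent the same matroid.

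## 1 Introduction

Coullard and Hellerstein [5] showed that a port oracle for a connected matroid can simulate an independence oracle in polynomial time. Learning the port of a matroid known to be representable over a field therefore reduces to describing that matroid from independence queries. They could do this over GF[2] and GF[3], where representations are unique. They posed the problem for other fields, and singled out 3-connected matroids over GF[4] and GF[5].

Two difficulties arise over larger fields. A matroid can have exponentially many inequivalent representations, so we cannot carry them all along as elements are added. Also, a wrong matrix may be hard to expose. Over GF[5], finding a set on which two given matrices disagree already includes the two disjoint paths problem.

The first main result of this paper is a polynomial-time algorithm that learns the ports of all GF[$p$]-representable matroids, for each fixed prime $p$ (Theorem 8.2). It makes no connectivity assumption. It uses membership queries and a linear number of equivalence queries, and its output is a boolean circuit.

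The second result is the main subroutine of the first. Suppose that a GF[$p$]-representable matroid is 3-connected and that each of its 3-separations has a side with at most $c$ elements, for fixed $p$ and $c$. Using only an independence oracle, we compute in polynomial time a bounded list of matrices containing all of its representations (Theorem 7.4). The list may also contain matrices that are not representations. The key fact is that, among sufficiently many inequivalent matrices, we can always expose *some* wrong one efficiently.

Finally we treat the two fields named in [5]. Over GF[4] we construct a representation from an independence oracle alone (Theorem 9.1). Over GF[5] we narrow a 3-connected matroid down to six matrices, and determine what is needed to choose among them (Theorem 9.2).

Section 2 describes the learning model and earlier work. Sections 3 and 4 fix terminology and the computational model. Sections 5 and 6 develop the tools, and Sections 7 through 9 give the algorithms.

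## 2 Computational learning theory and port functions over prime fields

Let $M$ be a matroid on $V\cup\{e\}$ with rank function $r$. Its *port function* has value 1 on $S\subseteq V$ when $r(S\cup\{e\})=r(S)$. The port functions of GF[$p$]-representable matroids are those computed by read-once monotone span programs over GF[$p$]. They are also the access structures of vector space secret sharing schemes over GF[$p$] [4]. They include monotone read-once formulas [3] and switch configurations [18].

A *membership query* asks for the value of the hidden function on one set. An *equivalence query* proposes a hypothesis, and receives either confirmation or a set on which the hypothesis is wrong. Unless we say otherwise, hypotheses are polynomial-size boolean circuits. Polynomial-time learning in this model implies polynomial-time PAC learning with membership queries, under every distribution [2]. The difficulty lies entirely in the running time, since the halving algorithm uses polynomially many queries.

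The closest earlier work concerns certificates. Geelen, Oxley, Vertigan and Whittle [10] showed that non-representability over GF[5] has a proof using $O(n^2)$ rank values. Geelen and Whittle [12] extended this to all prime fields. Those proofs maintain lists of representations along a chain of minors, as we do, but an all-knowing prover supplies the sets to be queried. We have to find such sets. Like [12], we rely on the theorem of Geelen and Whittle [11] bounding the number of representations. Král' [15] computes representations in polynomial time when the matroid has bounded branch-width and is already given by a matrix over a finite field.

Three other ideas are borrowed. Lemma 5.4 is in the spirit of the arguments of Kahn [14] and Whittle [20]. Lemma 7.1 adapts the bridging argument of Geelen, Hliněný and Whittle [9] to several matrices at once. Section 8 uses counterexamples in the manner of Angluin's algorithm for finite automata [1].

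Representability is always a promise. By a theorem of Seymour [19], even binary representability cannot be tested with polynomially many oracle calls.

## 3 Matroid definitions

We follow Oxley [16]. For a matroid on $E$, let $\lambda(X)=r(X)+r(E-X)-r(E)$. This function is symmetric, submodular and invariant under duality. For disjoint $X$ and $Y$, let $\kappa(X,Y)$ be the minimum of $\lambda(W)$ over $X\subseteq W\subseteq E-Y$. It does not increase in minors. A matroid is *3-connected* if $\lambda(X)\ge\min(2,|X|,|E-X|)$ for all $X$. We write si and co for simplification and cosimplification.

The first three properties below are in [16]. The fourth is a special case of Lemma 3.1 of [6].

**Property 1 (Tutte)** *If $M$ is connected, then for each element $x$, one of $M\backslash x$ and $M/x$ is connected.*

**Property 2 (Tutte)** *If $x\notin X\cup Y$, then $\kappa(X,Y)$ is unchanged in at least one of $M\backslash x$ and $M/x$.*

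**Property 3 (Bixby)** *If $M$ is 3-connected, then for each element $x$, one of $\mathrm{co}(M\backslash x)$ and $\mathrm{si}(M/x)$ is 3-connected.*

**Property 4** *Let $f(0)\le f(1)\le f(2)$. Suppose that, for $j\le2$, each partition of $E(M)$ with $\lambda=j$ has a side with at most $f(j)$ elements. Then for each element $x$, one of $M\backslash x$ and $M/x$ has the same property with $2f$ in place of $f$.*

Let $F=$ GF[$q$], where $q\ge3$. Given a matrix $A$ over $F$ with columns indexed by $E$, we identify each element with its column and write $\langle X\rangle$ for the span of $X$. *Points* and *lines* are subspaces of dimension one and two. The minor $A/C\backslash D$ consists of the columns outside $C\cup D$, taken modulo $\langle C\rangle$.

Two matrices are *equivalent* if an isomorphism between their column spaces takes each column to a nonzero multiple of its counterpart. Equivalently, a nonsingular diagonal matrix takes one row space to the other. Field automorphisms are not allowed. If $A$ represents a connected matroid, then every diagonal matrix fixing its row space is scalar, since otherwise its eigenspaces would split the matroid.

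The *core* of a connected matroid is obtained by deleting all but one element of each parallel class and contracting all but one element of each series class. Adding parallel or series elements changes neither the equivalence classes of representations nor the value of $\lambda$ on partitions that keep the classes together.

A connected matroid is *$c$-solid* if its core is 3-connected and each partition of the core with $\lambda\le2$ has a side with at most $c$ elements. In particular, 4-connected matroids are 2-solid.

**Theorem 3.1 (Geelen and Whittle)** *For each prime $p$ and integer $c$ there is a number $\gamma(p,c)$ such that every $c$-solid matroid has at most $\gamma(p,c)$ inequivalent representations over GF[$p$].*

Theorem 1.3 of [11] gives such a bound for $k$-coherent matroids, where $k\ge5$. A 3-connected matroid with no strictly increasing chain of $k$ sets having $\lambda\le2$ is $k$-coherent [12, Section 5]. In the core of a $c$-solid matroid, such a chain has at most $2c+2$ members.

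**Theorem 3.2 (Kahn [14]; Oxley, Vertigan and Whittle [17])** *A 3-connected matroid has at most two inequivalent representations over GF[4], and at most six over GF[5].*

Given a basis $B$ of a matrix, let $\phi_b$ be the coordinate functional of $b\in B$. The *fundamental graph* joins $b\in B$ to $y\notin B$ when $\phi_b(y)\ne0$. It is connected exactly when the matroid is.

**Claim 3.3** *Let $b_1,y_1,b_2,\dots,y_{k-1},b_k$ be an induced path in the fundamental graph, with each $b_l\in B$. There are nonzero scalars $c_1,\dots,c_k$ such that, for all $i\le j$, the kernel of $c_i\phi_{b_i}+\dots+c_j\phi_{b_j}$ is spanned by $(B-\{b_i,\dots,b_j\})\cup\{y_i,\dots,y_{j-1}\}$.*

**Proof.** Choose the scalars so that $c_l\phi_{b_l}(y_l)+c_{l+1}\phi_{b_{l+1}}(y_l)=0$. The listed vectors lie in the kernel and are independent, and there are $|B|-1$ of them. □

## 4 Computational model and running times

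The field is fixed. *Bounded* means bounded in terms of the field and any other fixed parameters. Our polynomials may depend on these parameters, and an oracle call takes one step.

An independence oracle gives a rank oracle for the matroid, its dual and its minors. By submodular function minimization [13], we can compute $\kappa$ and test 3-connectivity. We can also minimize $\lambda$ over unions of blocks of a partition, with prescribed blocks on each side. Equivalence of matrices is tested by putting them in standard form and scaling the entries on a spanning forest of the fundamental graph to 1.

A *candidate* for $M$ is any matrix over $F$ on $E(M)$. It is *refuted* when we find a set whose rank in it differs from its rank in $M$. Every rank obtained for $M$ or a minor of $M$ is compared with the corresponding rank in each current candidate. An unrefuted candidate would have given the same answers as $M$. Therefore any fact established by those answers, such as the 3-connectivity of a minor, also holds for the matroid of the candidate. We use this convention throughout.

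A list of candidates is *complete* if every representation of $M$ is equivalent to a member of the list.

## 5 Extending and Comparing Candidates

In this section $q$ is an odd prime or $q=4$. We first show how to add one column to a candidate.

**Lemma 5.1** *Let $q=p$ be prime, and let $A$ represent a connected matroid of rank $d=(2p^2)^p$. Then every vector $v$ in the column space lies in the span of a nonspanning set of columns.*

**Proof.** Fix a basis $B$. If some coordinate of $v$ is zero, we are done. Otherwise scale $B$ so that all coordinates of $v$ equal 1. If a column $y$ has equal nonzero coordinates at $b$ and $b'$, then $(B-\{b,b'\})\cup\{y\}$ spans $v$. So assume that every column has fewer than $p$ nonzero coordinates.

Call two members of $B$ neighbors if they have a common neighbor in the fundamental graph. This defines a connected graph on $d$ vertices. It therefore has two vertices at distance $p-1$, or a vertex with at least $2p^2$ neighbors.

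In the first case, apply Claim 3.3 to a shortest path, with $k=p$. Two of the $p+1$ partial sums of $c_1,\dots,c_p$ agree. Hence one of the functionals in the claim vanishes at $v$.

In the second case, let $b_0$ be the vertex. For each neighbor $b$, choose a column $y_b$ adjacent to both $b_0$ and $b$. Draw an arc from $b$ to every other neighbor of $b_0$ that is adjacent to $y_b$. Outdegrees are less than $p$, so there is a set $I$ of $p$ neighbors with no arcs between them.

Put $c_b=-\phi_{b_0}(y_b)/\phi_b(y_b)$. For $S\subseteq I$, the kernel of $\phi_{b_0}+\sum_{b\in S}c_b\phi_b$ is spanned by $B-S-\{b_0\}$ together with the $y_b$ for $b\in S$. A nonempty proper subset of GF[$p$] is not invariant under a nonzero translation. Thus each $c_b$ enlarges the set of subset sums until that set is the whole field. Some $S$ has sum $-1$, and its functional vanishes at $v$. □

**Lemma 5.2** *There is a number $\nu=\nu(q)$ with the following property. If $A$ represents a connected matroid, then at most $\nu$ points $v$ of its column space give matrices $[A|v]$ representing one and the same matroid.*

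**Proof.** First let $q=p$ be prime, and let $K$ be the span of the points in question. We show that $\dim K<d$. Otherwise, remove columns of $A$ one at a time by Property 1 until the rank is $d$. Choose a column outside the image of $K$ whenever there is one. Removing such a column preserves the dimension of that image. If there is no such column, the image is the whole space and remains so. In either case the final image of $K$ is the whole space.

By Lemma 5.1, a nonspanning set of the remaining columns spans the image of one of our points. It then spans the images of all of them, since they give the same matroid. This is a contradiction.

Now let $q=4$. Take a smallest example with three such points, giving a matroid $M$ with new element $x$. The three matrices are inequivalent, because a diagonal matrix fixing the row space of $A$ is scalar. By Theorem 3.2, $M$ has a 2-separation $(X,Y)$, say with $x\in Y$. Since $A$ is connected, $\langle X\rangle\cap\langle Y-x\rangle$ is a point, and it equals $\langle X\rangle\cap\langle Y\rangle$ in all three matrices. Replacing $X$ by this point gives a smaller example. □

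**Lemma 5.3** *Suppose that $M\backslash x$ is connected and that $x$ is not a coloop of $M$. From a complete list for $M\backslash x$, we can compute in polynomial time a complete list for $M$ that is longer by at most a factor $\nu+1$.*

**Proof.** Consider a candidate $A$ for $M\backslash x$. We may assume it is connected. By Property 1, remove its columns one at a time, keeping it connected, until one remains. Then restore the columns in reverse order. At each stage keep the zero vector and at most $\nu$ points, which include the image of every $v$ for which $[A|v]$ represents $M$.

Restoring a deleted column requires no change. When restoring a contracted column, take all preimages of the vectors kept. This gives a bounded number of points.

While more than $\nu$ points remain, select $\nu+1$ of them, and let $W$ be the union of the lines through pairs of them. Temporarily remove columns outside the image of $W$, by Property 1, until no such column is left. The selected points stay distinct. Delete parallel copies of columns, which leaves a connected matrix of bounded size. Query all ranks in the corresponding minor of $M$, with $x$ retained. By Lemma 5.2, one of the selected points disagrees with the answers, and we discard it. □

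Next we show that inequivalence survives in a small minor.

**Lemma 5.4** *Let $A$ represent a 3-connected matroid $M$ with at least $4q+4$ elements, and let $A'$ be any matrix on $E(M)$ not equivalent to $A$. There are at most $q+1$ elements $x$ such that $\mathrm{si}(M/x)$ is 3-connected and $A/x$ is equivalent to $A'/x$. The dual statement also holds.*

**Proof.** Otherwise there are three such elements $x,y,z$ that are not collinear. Let $U$ and $U'$ be the row spaces, and let $U_w$ and $U'_w$ be their subspaces vanishing at $w$. For each $w\in\{x,y,z\}$ there is a nonsingular diagonal matrix $D_w$ with $U_wD_w=U'_w$.

For distinct $w,w'$ among the three, $D_wD_{w'}^{-1}$ fixes $U_w\cap U_{w'}$, the row space of $A/\{w,w'\}$. Since $\mathrm{si}(M/w)$ is 3-connected with at least four elements, the nonloops of $M/\{w,w'\}$ form a connected matroid. Hence $D_w$ and $D_{w'}$ are proportional off the line through $w$ and $w'$.

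Scale the three diagonal matrices to agree at an element on none of the three lines. Then $D_x$ and $D_y$ agree off the line through $x$ and $y$. At any third element of that line, both agree with $D_z$. The entry of $D_w$ at $w$ is immaterial, so we may take $D_x=D_y=D$.

Now $U_x\ne U_y$, and hence $U'_x\ne U'_y$. It follows that
$$UD=(U_x+U_y)D=U'_x+U'_y=U',$$
a contradiction. □

**Lemma 5.5** *Fix $m$. Given $m$ pairwise inequivalent candidates for a 3-connected matroid $M$, we can in polynomial time either refute one, or find a 3-connected minor of bounded size on which they remain pairwise inequivalent.*

**Proof.** Suppose $|E(M)|>m^2(q+1)+4q+4$. Verify by queries that $M$ is 3-connected. For each $x$, find a 3-connected member of $\{\mathrm{si}(M/x),\mathrm{co}(M\backslash x)\}$. Unless a candidate is refuted, these facts hold for the matroid of every candidate.

By Lemma 5.4, each pair of candidates becomes equivalent under at most $2q+2$ of the corresponding single-element removals. So some removal keeps all pairs inequivalent. The subsequent simplification or cosimplification does too, since all candidates have the same parallel or series classes. Pass to this minor and repeat. □

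## 6 Replacing One Side of a 3-Separation

Let $N$ be a 3-connected $F$-representable matroid on $E$. A *division* of $N$ is a partition of $E$ into *cells* such that:

D1. each cell is either a single element or is *large*, meaning that it has at least three elements and $\lambda=2$; and

D2. if a union of cells has $\lambda\le2$, then it or its complement consists of at most two cells.

In a representation of $N$, a large cell $Z$ determines the line $L=\langle Z\rangle\cap\langle E-Z\rangle$. Call a family of vectors $Z$ *sound* on a line $L$ if $|Z|\ge3$ and
$$\dim\big(\langle Y\rangle\cap(\langle Z-Y\rangle+L)\big)\ \ge\ \min(2,|Y|)\qquad\text{for all }Y\subseteq Z. \tag{1}$$
In particular, $L\subseteq\langle Z\rangle$. For a large cell the left side of (1) is $\lambda(Y)$, so large cells are sound.

A *replacement* for $Z$ is one of the following:

- a set of at least three distinct points of $L$; or
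- a sound minor $Z/C\backslash D$ with $\langle C\rangle\cap L=0$.

Both kinds are sound, and their spans meet $\langle E-Z\rangle$ exactly in $L$. A replacement changes $r(X)$ by the same amount for all $X\supseteq Z$. It therefore preserves $\lambda$ on unions of cells.

**Lemma 6.1** *Suppose that a division has at least six cells, and that after some of its large cells are replaced, every cell has at most $h$ elements. Then the resulting matroid is $(2h+2q+2)$-solid.*

**Proof.** The new matroid has no loops or coloops, since each element has $\lambda=1$. Let $(X,Y)$ be a partition of it with $\lambda(X)\le2$. Call a cell *heavy* in $X$ if it is a singleton contained in $X$, or has at least two elements in $X$. Each cell is heavy in $X$ or in $Y$.

If a large cell $Z$ is heavy in $X$, then $\lambda(X\cap Z)\ge2=\lambda(Z)$. Submodularity gives $\lambda(X\cup Z)\le\lambda(X)$. Thus moving cells to sides in which they are heavy never increases $\lambda$.

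Consider all ways of assigning each cell to a side in which it is heavy. By D2, each assignment leaves at most two cells on one side. We can pass between assignments by changing one cell at a time. Since there are at least six cells, the small side is always the same, say that of $X$. So at most two cells are heavy in $X$. Let $X^+$ be their union and let $X'=X\cup X^+$. Both sets have $\lambda$ at most $\lambda(X)$.

Each $s\in X-X^+$ is the only member of $X$ in its large cell $Z$. Since $\lambda(Z-s)\ge\lambda(Z)$, the element $s$ is in the closure or the coclosure of $Z-s$, and hence of the complement of $X'$. The elements of the first kind have rank at most $\lambda(X')\le 2$, so they lie in at most $q+1$ parallel classes. Dually, the others lie in at most $q+1$ series classes. Therefore $X$ contains at most $2h+2q+2$ elements of the core.

If $\lambda(X)=0$, then $X^+$ is empty, and any $s$ as above would be a loop or coloop. So $X$ is empty, and the matroid is connected.

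Finally let $\lambda(X)=1$ and $|X|\ge2$. Since $N$ is 3-connected, $X^+$ has at most one element. Write the matroid as a 2-sum with a connected part on $X\cup\{b\}$. In this part, each $s\in X-X^+$ is parallel to $b$ or in series with $b$. Both cannot occur in a connected matroid with at least three elements. Up to duality, all are parallel to $b$. By connectivity, so is the element of $X^+$, if there is one. Thus $X$ lies in a single parallel or series class, and the core is 3-connected. □

The *trace* of $Y\subseteq Z$ is $\mathrm{tr}\,Y=\langle Y\rangle\cap L$. Its dimension is $r(Y)+r(E-Z)-r(Y\cup(E-Z))$, which does not depend on the representation.

**Lemma 6.2** *Given a large cell $Z$, we can find in polynomial time three subsets whose traces are three distinct points in every representation.*

**Proof.** Let $B$ be a basis of $Z$, and restrict its coordinate functionals to $L$. The trace of $B-b$ is the kernel of $\phi_b$, and the trace of $B-\{b,b'\}$ is the common kernel of $\phi_b$ and $\phi_{b'}$. Rank queries therefore tell us which functionals are zero and which are proportional. There are at least two classes of proportional nonzero functionals. If there are three, we are done.

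Otherwise let the classes be $B_1$ and $B_2$. They supply two points. Suppose the fundamental graph of $N|Z$ has no path from $B_1$ to $B_2$. Then $N|Z$ is a direct sum of two parts, each of whose spans meets $L$ in a point. Both parts have $\lambda=1$, contrary to (1).

So there is a shortest path from some $b\in B_1$ to some $b'\in B_2$. The functionals at its interior vertices vanish on $L$. Claim 3.3 gives a set whose trace is the kernel of $c\phi_b+c'\phi_{b'}$, with $c,c'\ne0$. This is a third point. □

Suppose each large cell $Z$ is given a list $\mathcal P(Z)$ of at least three subsets whose traces are distinct points in every representation. The *torso* is the matroid obtained by replacing each large cell by these points. (Compare [8, Section 8].)

The *standard subsets* of $Z$ are $\emptyset$, $Z$, and the members of $\mathcal P(Z)$. To find the rank of a set in the torso, substitute a standard subset $Y$ for its points in each cell. Use $\emptyset$ for no points, the listed subset for one point, and $Z$ for two or more. Query $N$, and subtract $r(Y)-\dim\mathrm{tr}\,Y$ for each substitution.

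Thus the torso does not depend on the representation, and we have a rank oracle for it. Every representation of $N$ induces a representation of the torso. The same holds when only some cells are replaced by points.

Say that two representations *agree on* $Z$ if an isomorphism between their spans of $Z$ takes line to line, and takes each element of $Z$ to a multiple of its counterpart. Otherwise they *differ on* $Z$. Equivalent representations agree on every large cell.

**Lemma 6.3** *If two representations $A$ and $A'$ of $N$ differ on a large cell $Z$, then $Z$ has a replacement that is a minor with at most $q^6$ elements on which they still differ.*

**Proof.** It suffices to shrink any sound $Z$ with $|Z|>q^6$. Let $L$ and $L'$ be its lines in the two representations. Let $Z_0$ be the set of its elements not on the line, which is the same set in both. Let $K$ be the matrix consisting of $Z_0$, taken from $A$, and all $q+1$ points of $L$.

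We claim that $K$ is 3-connected. In a partition with $\lambda\le1$, one side $X$ contains at most one point of $L$. Moving this point across does not increase $\lambda$, so (1) gives $|X\cap Z_0|\le1$. Also, $K$ has no loops or coloops, and no point of $L$ is in a parallel or series pair. This proves the claim.

Consider each isomorphism $g:L\to L'$ taking the elements of $Z-Z_0$ to multiples of their counterparts. Let $K_g$ consist of $Z_0$, taken from $A'$, and the images under $g$ of the points of $L$. No $K_g$ is equivalent to $K$.

There are fewer than $q^4$ choices of $g$, and $|Z_0|>q^4(2q+2)$. By Property 3 and Lemma 5.4, some $x\in Z_0$ satisfies one of the following:

1. $\mathrm{si}(K/x)$ is 3-connected, and no $K_g/x$ is equivalent to $K/x$;
2. $\mathrm{co}(K\backslash x)$ is 3-connected, and no $K_g\backslash x$ is equivalent to $K\backslash x$.

In case 1, contract $x$ from $Z$ and keep one element of each parallel class. In case 2, delete $x$ and contract all but one element of each series class of $K\backslash x$. The nontrivial series classes lie in $Z_0$, and are the same for $A$ and $A'$. Call the result $Z'$. In both cases the span of the contracted set meets $L$ trivially. Each class has at most $q$ elements, so $|Z'|\ge3$.

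We check that $Z'$ is sound. For sets $Y$ with no element on $L$, (1) follows from the 3-connectivity just obtained. Adding elements on $L$ to $Y$ cannot decrease the left side. This leaves the sets $Y$ with at most one element off $L$. For these the intersection in (1) is all of $\langle Y\rangle$, and $Z'$ has no loops or parallel pairs.

Finally, suppose $A$ and $A'$ agreed on $Z'$. Let $g$ be the restriction of the isomorphism to $L$, and restore the parallel or series elements. We obtain an equivalence excluded in case 1 or case 2. □

## 7 Listing the Representations of a Solid Matroid

In this section $q=p$ is an odd prime. We want to refute one of many candidates for a solid matroid. Lemma 5.5 finds a small minor on which they differ, but that minor need not be solid, and all the candidates may represent it. We therefore restore the connectivity that its elements had in the original matroid. The next lemma does this without disturbing any candidate on the minor.

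**Lemma 7.1** *Fix $m$ and $t$. Suppose we are given $m$ candidates for $M$, a minor $M/C\backslash D$ on a set $T$ with $|T|\le t$, and disjoint $X,Y\subseteq T$. In polynomial time we can either refute a candidate, or find a minor $N=M/C'\backslash D'$ of bounded size containing $T$ such that:*

1. *$\kappa_N(X,Y)=\kappa_M(X,Y)$; and*
2. *for each candidate $A$, contracting $C\cap E(N)$ and deleting $D\cap E(N)$ in $A/C'\backslash D'$ gives a matrix with the same null space as $A/C\backslash D$.*

**Proof.** Start with $N=M$. We show how to shrink $N$, keeping both properties, as long as it is large. Write $E$ for $E(N)$, write $C$ and $D$ for the parts of these sets in $E$, and let $k=\kappa(X,Y)$.

If we can contract an element of $C$, or delete an element of $D$, without lowering $\kappa$, we do so. Assume that we cannot.

Call $W$ *tight* if $X\subseteq W\subseteq E-Y$ and $\lambda(W)=k$. Tight sets are closed under union and intersection. Compute a maximal chain of them.

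For each $z\in C\cup D$, our assumption gives a tight set $W$ not containing $z$ such that $W\cup\{z\}$ is tight. Let $P\subset Q$ be the step of the chain at which $z$ enters. Both $P\cup(W\cap Q)$ and $P\cup(W\cap Q)\cup\{z\}$ are tight, so maximality gives $Q=P\cup\{z\}$.

Since $\lambda(P)=\lambda(Q)$, the element $z$ is spanned by both $P$ and $E-Q$, or by neither. In the first case contracting $z$ lowers $\kappa$, and in the second case deleting it does. By Property 2, the elements of $C$ are of the first kind and those of $D$ are of the second. We verify these facts by queries, so that they hold in every unrefuted candidate.

At most $t$ steps of the chain involve $T$. Hence there is a long run $W_0\subset\dots\subset W_s$ of steps that each add one element of $C\cup D$. Fix a candidate, and put
$$\Gamma_j=\langle W_j\rangle\cap\langle E-W_j\rangle,\qquad J_{ij}=D\cap(W_j-W_i)\quad(i\le j).$$
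Each $\Gamma_j$ has dimension $k\le t$.

A step in $C$ leaves $\Gamma_j$ unchanged. At a step adding $z\in D$, each vector of $\Gamma_{j-1}$ differs from a vector of $\Gamma_j$ by a multiple of $z$. Moreover, $\langle J_{ij}\rangle$ meets both $\langle W_i\rangle$ and $\langle E-W_j\rangle$ trivially. Thus congruence modulo $\langle J_{ij}\rangle$ defines an isomorphism $\rho_{ij}:\Gamma_i\to\Gamma_j$, and these isomorphisms compose.

For a coefficient vector $a$, let $\bar a$ be the corresponding combination of columns. Define
$$\mathcal S_j=\{(a,g)\in F^{T\cap W_0}\times\Gamma_j:\ \bar a-g\in\langle C\cap W_j\rangle\}.$$
Pulled back by $\rho_{0j}$, this is a subspace of one fixed space of dimension at most $2t$. If $s$ exceeds a bounded number, there are therefore $i<j$ such that $\rho_{ij}$ carries $\mathcal S_i$ onto $\mathcal S_j$ in all $m$ candidates at once.

Contract $J_{ij}$ and delete $C\cap(W_j-W_i)$. This preserves $\kappa$ by Property 2, because for each of these elements the opposite operation lowers it.

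To check the second property, let $a\in F^{T\cap W_0}$ and $b\in F^{T-W_0}$. Before the change, $(a,b)$ is in the null space of the minor on $T$ exactly when
$$(a,g)\in\mathcal S_j\quad\text{and}\quad g+\bar b\in\langle C-W_j\rangle\qquad\text{for some }g\in\Gamma_j.$$
After the change the condition is the same, with $(a,\rho_{ij}^{-1}g)\in\mathcal S_i$ in place of $(a,g)\in\mathcal S_j$. So the null space is unchanged. □

The minor obtained in this way still need not be $c$-solid for any $c$ independent of $m$, so Theorem 3.1 does not apply to it directly. The following bound does apply.

**Lemma 7.2** *For each $c\ge2$ there is a number $\mu=\mu(p,c)$ with the following property. Let $N_0=N/C\backslash D$ be a connected minor of $N$ with ground set $T$. Suppose that each partition of $E(N)$ with $\lambda\le1$ has a side containing at most one element of $T$, and that each partition with $\lambda\le2$ has a side containing at most $c$. Then the representations of $N$ induce at most $\mu$ inequivalent representations of $N_0$.*

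**Proof.** We may assume that $|T|>6c$. By passing to the component containing $T$, we may assume that $N$ is connected.

Suppose $N$ has a 2-separation $(X,Y)$, with $|X\cap T|\le1$. Replace $X$ by the basepoint $b$ of the 2-sum. If $X\cap T$ is empty, put $b$ in $C$ when $C\cap X$ spans it, and in $D$ otherwise. If $X\cap T=\{x\}$, then $x$ is parallel to $b$ modulo $\langle C\cap X\rangle$, because $x$ is neither a loop nor a coloop of $N_0$. In this case give $b$ the name $x$. The hypotheses and the induced representations are preserved. So assume that $N$ is 3-connected.

Start with singleton cells. Merge three or more cells whenever their union has $\lambda\le2$ and contains at most $c$ elements of $T$. This ends in a division with more than six cells. Let $H$ be its torso, using the three points of Lemma 6.2 for each large cell. By Lemma 6.1, $H$ has at most $\gamma_1=\gamma(p,2p+8)$ inequivalent representations.

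Given a representation and a large cell $Z$, identify $L$ with $F^2$ so that the three points are spanned by $(1,0)$, $(0,1)$ and $(1,1)$. This identification is unique up to a scalar. The *signature* at $Z$ is the subspace
$$\{(a,g)\in F^{T\cap Z}\times L:\ \bar a-g\in\langle C\cap Z\rangle\},$$
taken up to scaling of the coordinates in $T\cap Z$. The number of possible signatures at $Z$ is bounded. Representations that agree on $Z$ have the same signature there.

A vector $a\in F^T$ is a dependency in the induced representation of $N_0$ exactly when there are vectors $g_Z$, one on the line of each large cell, with two properties. First, each pair $(a|_{T\cap Z},g_Z)$ lies in the displayed subspace. Second, $\sum_Z g_Z$, plus the terms of $\bar a$ from singleton cells, lies in the span of the singleton cells in $C$.

An equivalence between representations of $H$ acts on each line as a scalar in the chosen coordinates. It follows that the representation of $H$ and the signatures together determine the representation of $N_0$, up to equivalence.

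Now take a large family of representations of $N$ that are pairwise inequivalent on $N_0$. At the cost of a factor $\gamma_1$, assume that they are all equivalent on $H$. Repeat the following step while at least two members remain.

Choose two members. They have different signatures at some large cell $Z$, so they differ on $Z$. By Lemma 6.3, they differ on a minor replacement $Z'$ with at most $p^6$ elements. Classify the family by its signature at $Z$ and by agreement on $Z'$. The number of classes is at most some bounded number $k$. Keep a largest class. At least one of the two chosen members differs on $Z'$ from this class. Record such a member.

No cell is used twice, since its signature is constant once it has been used. Let $\gamma_2=\gamma(p,2p^6+2p+2)$. If the original family has at least $2\gamma_1k^{\gamma_2}$ members, then we record at least $\gamma_2+1$ representations.

Replace each used cell by its $Z'$, and each other large cell by its three points. The recorded representations induce representations of one matroid, which is $(2p^6+2p+2)$-solid by Lemma 6.1. They are pairwise inequivalent, because each differs on its own $Z'$ from all those recorded later. This contradicts Theorem 3.1. □

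**Proposition 7.3** *Fix $c\ge2$. Given $\mu(p,c)+1$ pairwise inequivalent candidates for a $c$-solid matroid $M$, we can refute one of them in polynomial time.*

**Proof.** Verify the parallel and series classes by queries, and replace $M$ by its core. By Lemma 5.5, obtain a 3-connected minor on a bounded set $T$ on which the candidates remain inequivalent.

For each partition $(X,Y)$ of $T$ in turn, apply Lemma 7.1 to $M$ and the most recently obtained minor. Query all ranks in each minor obtained. The number of applications is bounded, so all these minors have bounded size.

Suppose no candidate is refuted, and let $N$ be the last minor. Every candidate gives a representation of $N$. By the second part of Lemma 7.1, all the earlier minors are minors of $N$, and the representations induced on $T$ are the original, pairwise inequivalent ones.

In particular, $\kappa_N(X,Y)=\kappa_M(X,Y)$ for every partition of $T$. Since $M$ is 3-connected and $c$-solid, $N$ satisfies the hypotheses of Lemma 7.2. This is a contradiction. □

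We can now give the algorithm. Let $c_0=2p+8$. By increasing $c$, we may assume that $c\ge2c_0$. Put $c'=2c+2p+2$.

**Listing Algorithm**

Input: A $c$-solid GF[$p$]-representable matroid $M$, given via independence oracle.
Output: A complete list of at most $\mu(p,c')$ candidates for $M$.

1. Starting from $M$, build a sequence of matroids by repeating the following steps. Stop as soon as a core with at most $6c$ elements is reached.
   - (a) Pass to the core.
   - (b) Form a division, by merging three or more cells whenever their union has $\lambda\le2$ and at most $c$ elements.
   - (c) Replace the large cells, one at a time, by three points each.
   - (d) Pass to the core, and remove one element as in Property 4, with $f=(0,1,c_0)$.
2. List the representations of the last matroid by exhaustive search.
3. Traverse the sequence backwards. At each step, extend the current list to a complete list for the preceding matroid. Remove equivalent copies, and apply Proposition 7.3 until at most $\mu(p,c')$ candidates remain.

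**Theorem 7.4** *Fix a prime $p$ and an integer $c$. Given an independence oracle for a $c$-solid matroid known to be GF[$p$]-representable, we can compute in polynomial time a bounded list of matrices that contains, up to equivalence, all of its GF[$p$]-representations.*

**Proof.** For $p=2$ the fundamental circuit matrix suffices. For odd $p$ we use the Listing Algorithm.

Suppose a round of Step 1 starts with a $c$-solid matroid. Step (b) gives a division with more than six cells. By Lemma 6.1, the matroids in Step (c) are $c'$-solid and the last of them is $c_0$-solid. None has more elements than its predecessor.

After Step (d), the matroid is connected, and each of its 2-separations has a series or parallel pair as a side. Each partition with $\lambda\le2$ has a side with at most $2c_0$ elements. So the matroid is again $c$-solid, and it is smaller. The sequence therefore has length $O(|E(M)|^2)$. A rank query for one of its members reduces to one query for its predecessor, together with precomputed ranks.

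It remains to describe the extensions in Step 3. Series and parallel elements are restored in only one way. A removed element is restored by Lemma 5.3 or its dual. To restore a cell $Z$, discard any candidate in which its three points do not span a line $L$. In each remaining candidate, add $r(Z)-2$ new coordinates, and try all choices of $|Z|\le c$ vectors in $L\oplus F^{r(Z)-2}$.

Each extension lengthens the list by a bounded factor and keeps it complete. A representation is never refuted. □

## 8 Learning Port Functions

We now remove the connectivity assumption. The matroid is cut into solid torsos. We do not try to assemble a single matrix from their candidates. Instead, each torso passes to its parent one of boundedly many standard subsets.

Let $p$ be an odd prime, and let $N$ be a 3-connected GF[$p$]-representable matroid on $E$. We build a tree whose nodes are partitions of $E$. Start with one node, the partition into singletons. Suppose a node has a union of cells $Z$ with $\lambda(Z)\le2$, and at least three cells on each side. Split the node into two adjacent nodes. In one of them $Z$ becomes a single cell, and in the other $E-Z$ does. Each old neighbor stays with the node that retains the corresponding cell.

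The sum over all nodes of the number of cells minus two is invariant. So the process ends with $O(|E|)$ nodes, each of which is a division.

For each large cell $Z$, initialize $\mathcal P(Z)$ by Lemma 6.2. These lists will grow, but never beyond $p+1$ members. Each torso thus has bounded size or is $(4p+4)$-solid. We maintain a complete list of candidates for it, obtained by exhaustive search or by Theorem 7.4.

Root the tree. For a nonroot node $v$, let $Z_v$ be the set of elements that are singleton cells in the subtree at $v$. Then $Z_v$ is a cell of the parent, and $E-Z_v$ is a cell of $v$. For $Y\subseteq Z_v$ and $Q\subseteq E-Z_v$,
$$r(Y\cup Q)-r(Y)=r(Q)-\dim(\mathrm{tr}\,Y\cap\mathrm{tr}\,Q). \tag{2}$$
The *profile* of $Y$ is the list of values (2), as $Q$ ranges over the standard subsets of $E-Z_v$.

We query and store the ranks of all standard subsets, and the profiles of the standard subsets of each $Z_v$. The following procedure is our hypothesis for the rank function of $N$. It makes no oracle calls.

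**Procedure Evaluate**

Input: A subset $S$ of $E$.
Output: A prediction of $r(S)$.

1. Set $\sigma=0$.
2. For each nonroot node $v$, children before parents, do the following.
   - (a) Let $Y=S\cap Z_v$. Predict its rank and its profile from the first candidate for the torso at $v$.
   - (b) Find a standard subset $Y'$ of $Z_v$ with the predicted profile. If there is none, return 0.
   - (c) Replace $Y$ by $Y'$ in $S$. Add to $\sigma$ the predicted rank of $Y$ minus $r(Y')$.
3. Predict $r(S)$ from the first candidate at the root, and return this value plus $\sigma$.

The predictions are possible because, when a node is processed, $S$ meets the cell of each child in a standard subset. Each rank required is therefore a rank in the torso plus a known number.

**Lemma 8.1** *Given a set on which Evaluate is wrong, we can in polynomial time either refute a candidate, or enlarge one of the lists $\mathcal P(Z)$ by a set whose trace is a new point.*

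**Proof.** Run the procedure and check each prediction by a query. A wrong prediction refutes a candidate. Suppose that all are right.

If the procedure stops in Step 2(b), then the profile of $Y$ differs from that of every standard subset. By (2), so does its trace. Hence $\mathrm{tr}\,Y$ is a new point, and we add $Y$ to $\mathcal P(Z_v)$.

Otherwise some execution of Step 2(c) changes $r(S)+\sigma$. At that moment, let $Q=S-Z_v$. Then (2) has different values for $Y$ and $Y'$ at $Q$, although it has equal values at every standard subset of $E-Z_v$. Hence $\mathrm{tr}\,Q$ is neither zero, nor the whole line, nor a listed point. We add $Q$ to $\mathcal P(E-Z_v)$.

Both conclusions follow from ranks alone, so they hold in every representation. □

**Theorem 8.2** *For each fixed prime $p$, the port functions of $n$-element GF[$p$]-representable matroids can be learned exactly in deterministic polynomial time, using membership queries and $O(n)$ equivalence queries whose hypotheses are polynomial-size boolean circuits. Consequently they are PAC learnable in polynomial time with membership queries.*

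**Proof.** The case $p=2$ is in [5], so let $p$ be odd. If the port function is constant, two membership queries reveal this. Otherwise the algorithms of [5] find the component $M$ containing $e$, and simulate a rank oracle for it. The other elements are irrelevant.

Split $M$ along 2-separations into a tree of 2-sums of 3-connected parts, of total size $O(n)$. We have a rank oracle for each part. In a 2-sum with basepoint $b$,
$$r(S_1\cup S_2)=\begin{cases}r_1(S_1)+r_2(S_2\cup\{b\})-1&\text{if }S_1\text{ spans }b,\\ r_1(S_1)+r_2(S_2)&\text{otherwise.}\end{cases}$$
Working from the leaves, we can thus compute a rank in $M$ from at most two ranks in each part.

Use Evaluate for each part, and let $\hat r$ be the resulting prediction of the rank in $M$. Propose the hypothesis that has value 1 when $\hat r(S\cup\{e\})=\hat r(S)$. It can be evaluated in polynomial time, and so can be written as a polynomial-size circuit.

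A counterexample gives a set on which $\hat r$ is wrong. By checking the ranks used in computing $\hat r$, we find a part and a set on which Evaluate is wrong. Apply Lemma 8.1. If a candidate is refuted, discard it. If a list $\mathcal P(Z)$ grows, update the stored ranks and profiles, and compute a new complete list for the one torso that has $Z$ as a cell.

Candidate lists stay complete, so they never become empty. There are $O(n)$ lists $\mathcal P(Z)$, and each grows at most $p-2$ times. Hence $O(n)$ candidate lists are ever computed, each of bounded length. There can therefore be only $O(n)$ counterexamples. The last assertion follows from [2]. □

## 9 The Fields GF[4] and GF[5]

For $q\in\{4,5\}$, 3-connectivity is enough. Let $M$ be 3-connected and GF[$q$]-representable. Reduce it to bounded size by repeated use of Property 3. Then reverse the steps, extending a complete list by Lemma 5.3 or its dual, and restoring series and parallel elements.

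Suppose that at a 3-connected stage we have more inequivalent candidates than Theorem 3.2 allows. Apply Lemma 5.5 to three of them if $q=4$, or to seven if $q=5$. Querying all ranks in the resulting minor refutes one. Thus in polynomial time we obtain a complete list for $M$, with at most two members over GF[4] and at most six over GF[5].

**Theorem 9.1** *Given an independence oracle for a matroid known to be GF[4]-representable, we can construct a representation in polynomial time. Hence the ports of such matroids can be learned in polynomial time with membership queries alone.*

**Proof.** Representations can be combined across direct sums and 2-sums, so assume that the matroid is 3-connected. Compute a complete list, and check its members against the fundamental graph of one basis.

Add the conjugate of each member under the nontrivial automorphism of GF[4]. Conjugate matrices represent the same matroid. Prune the list again to at most two inequivalent members, discarding each refuted matrix together with its conjugate.

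Scale each member so that the entries on a fixed spanning tree of the fundamental graph are 1. A member equivalent to its conjugate then has all its entries in GF[2], so it is the fundamental circuit matrix. The list therefore consists of one matrix or of one conjugate pair. Since it is complete, each member is a representation. □

The *equality problem* for a field asks whether two given matrices, with the same column labels, represent the same matroid.

**Theorem 9.2** *The ports of GF[5]-representable matroids can be learned in polynomial time with membership queries and $O(n)$ equivalence queries whose hypotheses are GF[5] matrices. Moreover, the following are equivalent:*

1. *a representation of a 3-connected matroid known to be GF[5]-representable can be constructed from an independence oracle in deterministic polynomial time;*
2. *the equality problem for GF[5] can be solved in deterministic polynomial time.*

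**Proof.** For the first assertion, decompose into 3-connected parts as in Theorem 8.2, and compute at most six candidates for each. Propose the 2-sum of the first candidates. A counterexample refutes one of them.

Assume (2). If two matrices represent different matroids, then for any element $x$ they differ in the rank of $x$, or after deleting $x$, or after contracting $x$. Repeated equality tests therefore find a set on which they differ, and one rank query refutes one of them. Do this with the six candidates until all survivors represent the same matroid. Since the list is complete, each survivor is a representation.

Assume (1). Using direct sums and 2-sums, extend the algorithm to all GF[5]-representable matroids. Given two matrices, run it with the first as the oracle, and check each answer against the second. If an answer differs, so do the matroids. Otherwise the algorithm has the same output for both, and that output represents both. □

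The equality problem is already nontrivial for matrices built from graphs. Let $p\ge5$, and let $s,t,a,b$ be distinct vertices of a graph. Regard the vertices as unit vectors over GF[$p$]. Take a column $u-v$ for each edge $uv$, a column $a-2b$, and a column $e=s-ht$.

Modulo a set of edge columns, the vertices in each component become equal. Consequently the choices $h=2$ and $h=-1$ give different matroids exactly when some set of edges has $s$ and $a$ in one component, and $t$ and $b$ in another. This is the two disjoint paths problem.

## 10 Conclusions, Extensions and Open Questions

We have shown that matroid ports over each fixed prime field can be learned in polynomial time with membership and equivalence queries. The equivalence queries have only two uses. They choose among boundedly many matrices for each torso, and they reveal boundedly many further points on each line.

Our results fall short of the full problem posed in [5] in three respects.

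First, for $p\ge5$ we have not removed the equivalence queries. By the argument of Theorem 9.2, a polynomial algorithm for the equality problem over GF[$p$] would turn the list of Theorem 7.4 into a representation. We have not given such an algorithm.

Second, for $p\ge7$ the output of Theorem 8.2 is a circuit and need not be a matrix. Assembling one matrix would require control of points on the lines that have equal profiles but different positions.

Third, GF[4] is the only nonprime field that we treat. Theorem 3.1 fails over nonprime fields with at least nine elements [7]. An extension to those fields would presumably have to decompose along separations of higher order, where traces are no longer just points and lines.
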